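# Global Smoothness of Riemannian Consensus and the Topology of the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed optimization on a Riemannian manifold brings agents into agreement by gradient steps on a weighted sum of squared distances. The step size can be fixed in advance if this sum has a smoothness constant independent of the network and the states. Existing analyses obtain such a constant from curvature bounds, usually on a bounded region, or from a condition on geodesic loops introduced for multi-robot active mapping. In this work, we determine which complete manifolds have a global constant. We show that the loop condition holds only in Euclidean space. The descent inequality that it implies holds much more widely: a noncompact manifold has a complete metric satisfying this inequality if and only if it is a vector bundle of positive rank over the interior of a compact manifold, possibly with boundary. For every metric, the constant is at least a dimensional multiple of the logarithm of the total Betti number, and this order is attained. The bound extends Gromov's Betti number theorem to a class with no curvature bound. For diagonal left-invariant metrics on $SE(3)$, the constant is finite exactly when the three translational weights are equal.

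## I. Introduction

Robot teams often need to agree on orientations, poses or covariance matrices. The standard intrinsic method applies Riemannian gradient descent to the sum of squared distances between neighbors [2]. A line search would require network-wide communication, so the step size is usually fixed. It is therefore useful to certify one step size for every network and every configuration.

Asgharivaskasi, Girke and Atanasov [1] give such a certificate in their analysis of Riemannian Optimization for Active Mapping (ROAM). They assume that the sides of every geodesic quadrilateral, transported to one vertex, nearly sum to zero, with an error controlled by a constant $\rho$. They deduce the smoothness constant $4(1+\rho)$, in which neither the network nor the spread of the agents appears. This raises a question about the state space itself. Which manifolds have such a constant, and how small can a good choice of metric make it?

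We answer this question for complete manifolds. The existence of a suitable metric is decided by the diffeomorphism type, and homology limits the step size that any metric can certify.

### A. Related Work

Tron et al. [2] bound the Hessian of the consensus potential using curvature bounds and the largest distance between neighbors. Shah [3] combines the consensus step with local gradient steps. Recent finite-time analyses [4], [5] also assume bounded curvature and a bounded region. Cai et al. [6] obtain curvature-independent guarantees on Hadamard manifolds using Fréchet means in place of the explicit step. These works give sufficient conditions on a prescribed metric, whereas we seek necessary and sufficient conditions over all metrics.

The constant studied here turns out to be equivalent to Ohta's 2-uniform smoothness constant [7], also called $S$-concavity. Compact manifolds always have this property. For unbounded spaces, Kell [8] derives convexity properties of Busemann functions and the existence of a weak soul. Han and Yin [9] develop a local structure theory under the additional hypothesis of Busemann concavity, which for Riemannian manifolds means nonnegative curvature.

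Cheeger and Gromoll [10] show that a complete noncompact manifold of nonnegative curvature is a vector bundle over a closed manifold. The converse is false [11]. Greene and Shiohama [12] obtain a normal bundle structure from any locally nonconstant convex function. The necessity half of our classification follows the ideas of [8], [10], [12]. Our addition is the converse, which realizes every resulting bundle, including those whose base has boundary.

Gromov [13] bounds the total Betti number by $C_n^{1+\sqrt\kappa D}$ when the sectional curvature is at least $-\kappa$ and the diameter is $D$. We use his covering argument, as developed in [14], [15]. Running it without a curvature bound, while keeping the exponential dependence, requires a new volume comparison.

### B. Contributions

We prove the following results:

1. the loop condition of [1] characterizes Euclidean space among complete manifolds,
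2. a classification of the manifolds that admit a complete metric with a global smoothness constant,
3. a lower bound of sharp order on this constant in terms of Betti numbers,
4. an exact criterion for homogeneous spaces and for weighted pose metrics on $SE(3)$.

Sec. II formulates the problem. Secs. III–VI state these four results in order, and the appendices contain the proofs.

## II. Problem Statement

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold of dimension $n$, without boundary, and let $d$ be its distance. A vector $u\in T_x\mathcal M$ is *minimizing from $x$ to $y$* if $\operatorname{Exp}_xu=y$ and $\|u\|=d(x,y)$.

A network is a finite connected graph $\mathcal G(\mathcal V,\mathcal E)$ with a symmetric, nonnegative, row-stochastic weight matrix $A$. Diagonal weights are allowed. The aggregate distance of a joint state $\mathbf x\in\mathcal M^{|\mathcal V|}$ is
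$$\phi(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}A_{ij}\,d^2(x^i,x^j).$$
Choose a minimizing geodesic for each edge, and let $v^{ij}$ and $v^{ji}$ be its minimizing vectors at $x^i$ and $x^j$. The vector $\mathbf g$ with components $g^i=-2\sum_{j\ne i}A_{ij}v^{ij}$ equals $\operatorname{grad}\phi$ wherever $\phi$ is differentiable. The consensus step is $\tilde{\mathbf x}=\operatorname{Exp}_{\mathbf x}(-\epsilon\mathbf g)$.

**Definition 1.** The *global smoothness constant* $L(\mathcal M)\in(0,\infty]$ is the least $L$ such that
$$\phi(\operatorname{Exp}_{\mathbf x}\mathbf w)\le\phi(\mathbf x)+\langle\mathbf g,\mathbf w\rangle+\frac L2\|\mathbf w\|^2\tag{1}$$
for all networks, joint states, choices of geodesics and tangent vectors $\mathbf w$.

The descent inequality (1) gives $\phi(\tilde{\mathbf x})\le\phi(\mathbf x)-\epsilon(1-L\epsilon/2)\|\mathbf g\|^2$. Thus every $\epsilon\in(0,2/L)$ makes $\phi$ nonincreasing and drives $\mathbf g$ to zero. We call $2/L$ the *certified step size*. Arbitrary directions $\mathbf w$ are included because [1] also applies (1) to the local optimization step.

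In [1], inequality (1) is derived from the following *loop condition*. For some $\rho<\infty$ and all $x,x',y,y'\in\mathcal M$,
$$\begin{aligned}&\big\|\operatorname{Exp}_x^{-1}x'+\mathcal T_{x'}^x\operatorname{Exp}_{x'}^{-1}y'-\operatorname{Exp}_x^{-1}y-\mathcal T_y^x\operatorname{Exp}_y^{-1}y'\big\|\\&\qquad\le\rho\min\{d(x,y)+d(x',y'),\ d(x,x')+d(y,y')\}.\end{aligned}\tag{2}$$
Here $\mathcal T$ is parallel transport. We allow any selection of minimizing geodesics in the definitions of $\operatorname{Exp}^{-1}$ and $\mathcal T$.

**Problem 1.** Determine which complete manifolds satisfy (2), which smooth manifolds admit a complete metric with $L<\infty$, and how small their topology allows $L$ to be.

## III. Smoothness and the Loop Condition

We first remove the network from the problem.

**Definition 2** (cf. [7]). Let $\lambda(\mathcal M)\in[1,\infty]$ be the least $\lambda$ such that
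$$d^2(\operatorname{Exp}_xw,y)\le\|u\|^2-2\langle u,w\rangle+\lambda\|w\|^2\tag{3}$$
for all $x,y$, all minimizing $u$ from $x$ to $y$, and all $w\in T_x\mathcal M$.

For a unit vector $\tau$, let $K^-(\tau)\ge0$ be the least number such that $\langle R(w,\tau)\tau,w\rangle\ge-K^-(\tau)\|w\|^2$ for all $w$. A *ray* or a *line* is a unit-speed minimizing geodesic defined on $[0,\infty)$ or $\mathbb R$, respectively. The Busemann function of a ray $\gamma$ is $b_\gamma(x)=\lim_{t\to\infty}(t-d(x,\gamma(t)))$.

Part (a) of the next lemma is the reduction. The other parts use standard arguments, and the convexity in (d) goes back to [8].

**Lemma 1.**

*(a) $2\lambda\le L\le4\lambda$.*

*(b) Taking the supremum over unit-speed minimizing geodesics $\gamma:[0,r]\to\mathcal M$,*
$$\lambda\le1+\sup_\gamma\ r\int_0^rK^-(\dot\gamma)\,dt.\tag{4}$$
*If the sectional curvature is at least $-\kappa\le 0$ and the diameter is $D<\infty$, then $\lambda\le1+\sqrt\kappa D$.*

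*(c) The constant $\lambda$ of a product is the maximum of those of its factors. The constant of the base of a Riemannian submersion is at most that of the complete total space.*

*(d) If $\lambda<\infty$, every Busemann function is convex, and every line splits off an isometric factor $\mathbb R$.*

**Theorem 1.** *A complete manifold satisfies the loop condition (2) for some $\rho<\infty$ if and only if it is isometric to $\mathbb R^n$.*

*Proof.* See Appendix A for Lemma 1 and Theorem 1. ∎

In particular, no closed manifold satisfies (2), including the circle used as an example in [1]. Outside Euclidean space, the condition can be used only on a restricted region. By contrast, Lemma 1 gives $L<\infty$ on every closed manifold and on every manifold of nonnegative curvature. We therefore work with (1) from now on.

## IV. State Spaces with a Global Constant

For noncompact manifolds, the existence of a suitable metric has the following exact description.

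**Theorem 2.** *A connected noncompact smooth manifold admits a complete metric with $L<\infty$ if and only if it is diffeomorphic to a vector bundle of positive rank over the interior of a compact connected smooth manifold with possibly empty boundary.*

*Proof.* See Appendix B. ∎

The noncompact surfaces in this class are the plane, the cylinder and the Möbius band. The punctured torus is excluded, but its product with $\mathbb R$ is included. That product has the homotopy type of a wedge of two circles, so it is not homotopy equivalent to a closed manifold. Consequently, the weak soul of [8] cannot in general be improved to a soul, even for smooth Riemannian manifolds.

*Example.* Consider a point robot in $\mathbb R^n$, $n\ge2$, among two or more disjoint closed balls. One way to enforce collision avoidance is to give the free space a complete barrier metric. The free space has at least three ends, while a vector bundle of positive rank over a connected base has at most two. Hence every barrier metric has $L=\infty$. •

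## V. Topological Limits on the Step Size

We next bound $L$ from below. Integrating the Hessian bound in (3) directly gives volume growth with exponent $1+(n-1)\lambda$. The following lemma restores the Euclidean exponent and moves $\lambda$ into a prefactor.

**Lemma 2.** *If $\lambda<\infty$, then for all $x\in\mathcal M$ and $0<r\le R$,*
$$\operatorname{vol}B(x,R)\le e^{9n\lambda}(R/r)^n\operatorname{vol}B(x,r).$$

*Proof.* See Appendix C. ∎

Let $\beta(\mathcal M)$ be the sum of the Betti numbers of $\mathcal M$ over any fixed field.

**Theorem 3.** *There is a constant $C_n$, depending only on $n$, with the following properties.*

1. *Every complete $n$-manifold satisfies*
$$\beta(\mathcal M)\le\exp\big(C_n\lambda(\mathcal M)\big)\le\exp\big(C_nL(\mathcal M)\big).$$
2. *For the closed orientable surface of genus $g$, as $g\to\infty$,*
$$C_2^{-1}\log g\ \le\ \inf_{\text{metrics}}L\ \le\ (4+o(1))\log g.$$
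*The exponential dependence in part 1 is optimal in every dimension $n\ge2$.*

*Proof.* See Appendix D. ∎

The best certified step size on a surface of genus $g$ is therefore of order $1/\log g$.

By Lemma 1(b), part 1 contains Gromov's bound. Its hypothesis is weaker, because bounded $\lambda$ does not bound $\kappa D^2$. For example, perturb a flat torus by a conformal factor $e^{2\delta\eta(x/\delta)}$, where $\eta$ is a fixed bump function. The negative curvature has order $1/\delta$, but minimizing geodesics spend time $O(\delta)$ in the bump. Hence (4) stays bounded as $\delta\to0$.

## VI. Consensus on Robot Poses

Write a pose as $\mathbf X=(\mathbf R,\mathbf p)\in SE(3)$, with body twist $\boldsymbol\xi=(\mathbf R^\top\dot{\mathbf p},\boldsymbol\omega)$. A positive matrix $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_6)$ defines the left-invariant metric $\|\dot{\mathbf X}\|^2=\boldsymbol\xi^\top\Gamma\boldsymbol\xi$.

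**Theorem 4.**

1. *A homogeneous manifold has $L<\infty$ if and only if it is isometric to the product of a Euclidean space and a compact manifold.*
2. *The metric $\Gamma$ on $SE(3)$ has $L<\infty$ if and only if $\gamma_1=\gamma_2=\gamma_3$. Otherwise, for every $\epsilon>0$, there are a star network and a joint state at which the consensus step increases $\phi$.*

*Proof.* See Appendix E. ∎

Part 1 excludes hyperbolic spaces and the affine-invariant metric on positive definite matrices of size at least two.

*Example.* The experiments of [1] use $\Gamma=\operatorname{diag}(1,1,1,0.1,0.1,0.1)$. This metric has nonnegative curvature, so every $\epsilon<1/2$ is certified for its Riemannian distance. The planner in [1], however, measures disagreement by $\boldsymbol\xi^\top\Gamma\boldsymbol\xi$ with $\boldsymbol\xi=\log(\mathbf X^{-1}\mathbf Y)^\vee$, which is a different function. If $\mathbf Y$ is the translation by $r\mathbf e_1$ and $\mathbf X$ is the rotation by $\theta$ about $\mathbf e_3$, its value is
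$$r^2\frac{(\theta/2)^2}{\sin^2(\theta/2)}+0.1\,\theta^2.$$
The second derivative at $\theta=0$ is $r^2/6+0.2$, which is unbounded in $r$. Related quadratic growth is studied in [16]. Using the distance and exponential map of the product $\mathbb R^3\times SO(3)$, with the same weights, restores a global constant. •

## VII. Conclusions

We characterized the complete manifolds satisfying the loop condition, classified the manifolds on which some metric makes the consensus potential globally smooth, and found the sharp order of the restriction imposed by Betti numbers.

These results concern the descent inequality. A finite constant does not exclude local minima of $\phi$, and an infinite constant does not by itself imply divergence. We proved an actual failure of descent only for anisotropic pose metrics. It remains open whether monotonicity of the consensus step alone imposes similar topological restrictions, and we have not optimized $C_n$.

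## Appendix A: Proofs of Lemma 1 and Theorem 1

**Step 1** (Lemma 1(a)). Two agents with $A_{12}=1$, one of them held fixed, give $L\ge2\lambda$.

For the upper bound, let $m$ be the midpoint of the geodesic chosen for $\{i,j\}$, and put $y^i=\operatorname{Exp}_{x^i}w^i$. Applying (3) to both halves gives
$$\begin{aligned}d^2(y^i,y^j)&\le2d^2(y^i,m)+2d^2(y^j,m)\\&\le d^2(x^i,x^j)-2\langle v^{ij},w^i\rangle-2\langle v^{ji},w^j\rangle+2\lambda(\|w^i\|^2+\|w^j\|^2).\end{aligned}$$
Multiplying by $A_{ij}$ and summing proves (1) with $L=4\lambda$.

**Step 2** (Lemma 1(b), (c)). Let $\gamma:[0,r]\to\mathcal M$ minimize from $x$ to $y$. Let $W$ be a parallel unit field along $\gamma$, and let $h$ be a smooth function with $h(0)=1$ and $h(r)=0$. Define
$$U(s)=r\int_0^r\big\|\partial_t\operatorname{Exp}_{\gamma(t)}(s\,h(t)W(t))\big\|^2dt.$$
Then $U(s)\ge d^2(\operatorname{Exp}_x(sW(0)),y)$, with equality at $s=0$. The variation formulas give
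$$U'(0)=-2\langle r\dot\gamma(0),W(0)\rangle,\qquad U''(0)\le2r\int_0^r\big(h'^2+h^2K^-(\dot\gamma)\big)dt.$$
With $h=1-t/r$, the number $U''(0)/2$ is at most the right side of (4). With $h=\sinh(\sqrt\kappa(r-t))/\sinh(\sqrt\kappa r)$, it is at most $\sqrt\kappa r\coth(\sqrt\kappa r)\le1+\sqrt\kappa D$.

Call either bound $\Lambda$. These upper support functions show that $d^2(c(s),y)-\Lambda s^2$ is concave along every unit-speed geodesic $c$. They also show that $U'(0)$ is a supergradient at $s=0$. This is (3).

For products, add the inequalities (3) for the factors, and restrict to a factor for the reverse bound. For submersions, lift $u$ and $w$ horizontally. The lift of $u$ is minimizing, horizontal geodesics project to geodesics, and projection does not increase distances. Thus (3) descends to the base.

**Step 3** (Lemma 1(d)). Adding (3) for $w$ and $-w$ gives
$$\tfrac12\big(d(\operatorname{Exp}_xw,y)+d(\operatorname{Exp}_x(-w),y)\big)\le d(x,y)+\frac{\lambda\|w\|^2}{2d(x,y)}.$$
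Letting $y$ tend to infinity along a ray proves that its Busemann function is convex.

The two Busemann functions of a line satisfy $b_++b_-\le0$, with equality on the line. A convex function bounded above is constant along every complete geodesic. Hence $b_+=-b_-$ is affine along geodesics. It is smooth, because $b_+(x)$ equals the average of $b_+(\operatorname{Exp}_xw)$ against a small radial bump function of $w$. Its gradient is then a parallel unit field tangent to the line, and the flow of this field gives the splitting.

**Step 4** (Theorem 1). In $\mathbb R^n$ the left side of (2) vanishes. Conversely, assume (2). Taking $y=x$ gives
$$\|\operatorname{Exp}_x^{-1}x'-\operatorname{Exp}_x^{-1}y'\|\le(1+\rho)\,d(x',y').$$
The selected map $\operatorname{Exp}_x^{-1}:\mathcal M\to T_x\mathcal M$ is therefore continuous and injective. Its image is open by invariance of domain. The image is also closed, since it equals $\{u:\operatorname{Exp}_x^{-1}\operatorname{Exp}_xu=u\}$. Thus every tangent vector is minimizing, every geodesic is a line, and there is no cut locus.

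Taking $x'=y'=z$ in (2) gives
$$\|\operatorname{Exp}_x^{-1}z-\mathcal T_y^x\operatorname{Exp}_y^{-1}z\|\le(1+\rho)\,d(x,y).$$
Hence $\frac12d^2(\cdot,z)$ has Hessian at most $1+\rho$, and $\lambda\le1+\rho$. By Step 3, every unit vector extends to a parallel field, so $\mathcal M$ is flat. Since $\operatorname{Exp}_x$ is bijective, it is an isometry from $\mathbb R^n$. ∎

## Appendix B: Proof of Theorem 2

We use the critical point theory of Grove and Shiohama [17], [15]. Let $Z$ be compact and put $d_Z=d(\cdot,Z)$. A point $x\notin Z$ is *critical* if every tangent vector at $x$ has nonnegative inner product with some minimizing direction to $Z$. Equivalently, $0$ lies in the convex hull of these directions. The isotopy lemma has two consequences.

- If there is no critical point with $r_1\le d_Z\le r_2$, then $\{d_Z<r_2\}$ deforms within itself into $\{d_Z<r_1\}$.
- If there is no critical point outside $Z$, then $\mathcal M$ is diffeomorphic to $\{d_Z<\eta\}$ for every $\eta>0$.

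Steps 1–3 prove necessity. Steps 4–6 construct the metrics.

**Step 1** (A compact convex core). Assume $\lambda<\infty$. Fix a point $o$, and let $b=\sup b_\gamma$ over all rays from $o$. This function is convex and 1-Lipschitz. Its sublevel sets are totally convex, meaning that they contain every geodesic segment whose endpoints they contain. They are also compact: an unbounded sublevel set containing $o$ would contain a ray from $o$, along which $b(\gamma(t))\ge t$.

Let $\mathcal C$ be the minimum set of $b$. Each $b_\gamma$ increases at unit rate along an asymptotic ray from any point. Hence $b$ is constant on no ball, and $\mathcal C$ has empty interior.

We use the following facts about closed convex sets in arbitrary Riemannian manifolds [10, Lemma 1.5, Theorem 1.6, Lemma 1.7].

- The set $\mathcal C$ is a topological manifold with possibly empty boundary $\partial\mathcal C$. Its relative interior $\mathcal N$ is a smooth totally geodesic submanifold, dense in $\mathcal C$.
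- For $z\in\partial\mathcal C$, the vectors $\operatorname{Exp}_z^{-1}a$, with $a\in\mathcal N$ near $z$, form a relatively open subset of a subspace $E_z$ of dimension $\dim\mathcal N$.
- If a shortest geodesic from a point of $\mathcal N$ to $\partial\mathcal C$ ends at $z$, its terminal velocity lies in $E_z$ and has negative inner product with these vectors.

Here $\dim\mathcal N<n$. If $\partial\mathcal C$ is empty, put $\mathcal N_0=\mathcal C$ and go to Step 3.

**Step 2** (Smoothing the boundary). Fix $x_0\in\partial\mathcal C$ and a nearby point $a\in\mathcal N$. Consider shortest geodesics to $\partial\mathcal C$ from points of $\mathcal N$ tending to $x_0$. Their initial and terminal unit velocities have the same limit points.

Since $E_z=(d\operatorname{Exp}_z^{-1})_aT_a\mathcal N$ is continuous in $z$, each limit $\nu$ is a unit vector in $E_{x_0}$. It has nonpositive inner product with a neighborhood of $\operatorname{Exp}_{x_0}^{-1}a$ in $E_{x_0}$. Therefore $\langle\nu,\operatorname{Exp}_{x_0}^{-1}a\rangle<0$.

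By compactness and first variation, $\psi=d(\cdot,\partial\mathcal C)$ increases at a uniform positive rate along the field $y\mapsto\operatorname{Exp}_y^{-1}a$, for $y\in\mathcal N$ near $x_0$. A finite partition of unity now gives $\theta>0$ and a smooth field $V$ on $\mathcal M$, tangent to $\mathcal N$, such that $\psi$ increases along $V$ at rate at least $\theta$ on $\mathcal N$ near $\partial\mathcal C$.

For small $\delta$, local convolution gives a smooth function $\tilde\psi$ on $\mathcal N$ with $|\tilde\psi-\psi|<\delta/2$ and
$$\|\operatorname{grad}\tilde\psi\|\le2,\qquad V\tilde\psi\ge\theta/2\qquad\text{on }\{\delta/2\le\psi\le2\delta\}.$$
Then $\mathcal N_0=\{\tilde\psi\ge\delta\}$ is a compact smooth manifold with boundary. Its inner unit normal $\nu_0$ in $\mathcal N$ satisfies $\langle\nu_0,V\rangle\ge\theta/4$.

A shortest geodesic from $x\in\mathcal C\setminus\mathcal N_0$ to $\mathcal N_0$ stays in $\mathcal C$, so it arrives with velocity $\nu_0$. Its length tends to zero uniformly with $\delta$. For small $\delta$, its initial velocity therefore has positive inner product with $V(x)$. Thus $d_{\mathcal N_0}$ has no critical point in $\mathcal C\setminus\mathcal N_0$.

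**Step 3** (The bundle). Let $x\notin\mathcal C$. By convexity, the directional derivative of $b$ at $x$ is negative in every minimizing direction to $\mathcal N_0$. This derivative is sublinear, so $0$ is not in the convex hull of these directions.

Hence $d_{\mathcal N_0}$ has no critical point outside $\mathcal N_0$, and $\mathcal M$ is diffeomorphic to a thin open tube around $\mathcal N_0$. Such a tube is diffeomorphic to the normal bundle of the interior of $\mathcal N_0$, whose rank is positive.

**Step 4** (Construction). Let $E$ be a vector bundle of rank $m\ge1$ as in the theorem. Let $P$ be a connected component of its orthonormal frame bundle, with structure group $H\subset O(m)$. Then $E=(P\times\mathbb R^m)/H$. If the base is closed, any $H$-invariant metric on the compact manifold $P$ gives $\lambda(E)<\infty$, by Lemma 1(b), (c).

Assume now that the boundary is nonempty. Choose a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$ and $\chi(1)=1$. Define
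$$Q=\{(s,z,t)\in\mathbb R\times\mathbb R^m\times\mathbb R:\ \chi(s)+\|z\|^2+\chi(-t)=1\}.$$
For $s\le0$, this hypersurface is the product of a half-line with $F=\{\|z\|^2+\chi(-t)=1\}$. Let $\ell$ be the largest distance in $F$ from a point of the compact cap $\{t\le0\}$ to $\{t=0\}$.

Give $P$ an $H$-invariant metric which, outside a compact set, is a product $Y\times(-\ell-1,\infty)$ with $Y$ closed. Let $s:P\to[-\ell,\infty)$ be the second coordinate, truncated below at $-\ell$ and extended by $-\ell$. Put
$$\widetilde{\mathcal M}=\{(p,z,t)\in P\times\mathbb R^m\times\mathbb R:\ (s(p),z,t)\in Q\}.$$
This is a regular level set of a smooth convex function, and its induced metric is complete. The group $H$ acts freely and isometrically on it.

The function $t$ is proper on $\widetilde{\mathcal M}$ and has no critical value above $-1$. Its gradient flow therefore identifies $\widetilde{\mathcal M}$ with $\widetilde{\mathcal M}\cap\{t<0\}$. This set is a graph over $\{\chi(s(p))+\|z\|^2<1\}$, which becomes $P\times\mathbb R^m$ after rescaling $z$ and stretching the collar. All these diffeomorphisms are equivariant, so $\widetilde{\mathcal M}/H\cong E$. By Lemma 1(c), it remains to prove $\lambda(\widetilde{\mathcal M})<\infty$.

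For a tangent vector $\tau$, let $\tau_c$ be its $Y$-component where $s>-\ell$, and its entire $P$-component where $s=-\ell$. The curvature of $P$ is bounded below by some $-\kappa\le0$. The second fundamental form of $\widetilde{\mathcal M}$ is semidefinite, so the Gauss equation gives
$$K^-(\tau)\le\kappa\|\tau_c\|^2\qquad\text{for unit }\tau.\tag{5}$$

**Step 5** (A height function). The part $\{t\ge0\}$ of $\widetilde{\mathcal M}$ is a product $\Sigma\times[0,\infty)$. The compact manifold $\Sigma$ is connected: it maps onto the connected set $\{s\le1\}\subset P$, with sphere fibers that collapse to points over $s=1$. Let $D$ be its intrinsic diameter.

Let $b_Q$ be the signed distance in $Q$ to $\{t=0\}$, with the sign of $t$. Put $\pi(p,z,t)=(s(p),z,t)$ and $b=b_Q\circ\pi$. Then $b=t$ where $t\ge0$. Along a unit-speed curve $\gamma$, the curve $\pi\circ\gamma$ has speed $\sqrt{1-\|\dot\gamma_c\|^2}$ almost everywhere. Therefore
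$$|(b\circ\gamma)'|\le1-\tfrac12\|\dot\gamma_c\|^2\quad\text{almost everywhere}.\tag{6}$$

Every point $x=(p,z,t)$ with $t<0$ can be joined to $\Sigma\times\{0\}$ by a path of length $-b(x)$. To see this, take a shortest path in $Q$ from $\pi(x)$ to $\{t=0\}$.

- If $s(p)=-\ell$, any path entering $s>0$ is longer than $\ell$. A shortest path therefore moves only in $F$, and it lifts with $p$ fixed.
- If $s(p)>-\ell$, replacing $s$ by $\max\{s,-\ell\}$ does not lengthen the path. It then lifts with its $Y$-coordinate fixed.

**Step 6** (Long geodesics meet little negative curvature). Put $\ell_0=-\min b$ and $r_0=2(\ell_0+D)$. Let $\gamma$ minimize from $x$ to $y$, with length $r>r_0$ and $\Delta=b(y)-b(x)\ge0$. Then $b(y)>0$, since otherwise Step 5 gives $r\le2\ell_0+D$.

Set $h=b(y)-\max\{b(x),0\}$. Go from $x$ to the cylinder by Step 5, if necessary, and then to $y$ within the cylinder. This gives
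$$r\le(\Delta-h)+\sqrt{h^2+D^2}.$$
Since $\Delta-h\le\ell_0$, we have $h\ge r/2$, and therefore $r\le\Delta+D^2/r$. Integrating (6) yields
$$\int_0^r\|\dot\gamma_c\|^2\le2(r-\Delta)\le\frac{2D^2}{r}.$$
By (5), $r\int K^-(\dot\gamma)\le2\kappa D^2$. For geodesics of length at most $r_0$, the same quantity is at most $\kappa r_0^2$. Inequality (4) now gives $\lambda(\widetilde{\mathcal M})\le1+\kappa r_0^2$. ∎

## Appendix C: Proof of Lemma 2

The case $n=1$ is immediate, so let $n\ge2$. Let $\gamma:[0,T]\to\mathcal M$ be a unit-speed geodesic that ends before the cut point of $\gamma(0)$. In a parallel normal frame, let $J_a$ be the Jacobi matrix with $J_a(a)=0$ and $J_a'(a)=I$. Put
$$S_a=J_a'J_a^{-1},\qquad j(a,b)=|\det J_a(b)|^{1/(n-1)}.$$
The symmetric matrix $S_a(t)$ is the normal Hessian of $d(\gamma(a),\cdot)$ for $t>a$, and its negative for $t<a$. For $a<a'<t<c$,
$$-\frac{\lambda}{c-t}I\preceq S_c(t)\preceq S_a(t)\preceq S_{a'}(t)\preceq\frac{\lambda}{t-a'}I.\tag{7}$$
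The outer bounds follow from (3), which likewise gives $S_a(t)\preceq\frac{\lambda}{t-a}I$. The inner bounds follow by differentiating twice the triangle inequalities, which are equalities along $\gamma$.

**Step 1** (Interior intervals). Suppose $\ell=b-a>0$ and $[a-\ell,b+\ell]\subset[0,T]$. By (7), $\|S_{a-\ell}\|\le\lambda/\ell$ on $[a,b]$. The singular values of $G(t)=J_{a-\ell}(t)J_{a-\ell}(a)^{-1}$ therefore lie in $[e^{-\lambda},e^\lambda]$ on this interval. Since $G^\top G'$ is symmetric, reduction of order gives
$$J_a(b)=G(b)\int_a^b(G^\top G)^{-1}dt.$$
Consequently,
$$e^{-3\lambda}\ell\le j(a,b)\le e^{3\lambda}\ell.\tag{8}$$

**Step 2** (Arbitrary intervals). The Wronskian identity $J_a(b)^\top=-J_b(a)$ shows that $j$ is symmetric. Moving either endpoint outward therefore increases $\log j(a,b)$ at rate at most $\lambda/(b-a)$. Applying (8) to the middle third of any $[a,b]\subset[0,T]$ gives
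$$j(a,b)\le3^\lambda e^{3\lambda}\frac{b-a}{3}\le e^{5\lambda}(b-a).\tag{9}$$

**Step 3** (Ratios). If $0<t\le2T/3$, then (8) applies to $[t/2,t]$. Integrating $\operatorname{tr}S_0\le\operatorname{tr}S_{t/2}$ over $[t,T]$, and using (8) and (9), gives
$$\frac{j(0,T)}{j(0,t)}\le\frac{j(t/2,T)}{j(t/2,t)}\le2e^{8\lambda}\frac Tt\le e^{9\lambda}\frac Tt.$$
For $2T/3<t\le T$, the ratio is at most $(3/2)^\lambda$, so the same bound holds.

The volume density in polar coordinates is $j(0,T)^{n-1}$. Apply the bound with $t=Tr/R$, and integrate over all directions and all $T<R$ before the cut point. This proves the lemma. ∎

## Appendix D: Proof of Theorem 3

Assume $\lambda<\infty$. Following Gromov, let $c(p,r)$ be the rank of
$$H_*(B(p,r))\to H_*(B(p,5r)).$$
It is finite because the smaller ball is relatively compact in the larger.

**Step 1** (Critical directions separate). Let $q_1$ be critical for $d(q,\cdot)$, and let $q_2\ne q$. Let $u_i$ be minimizing from $q$ to $q_i$, with length $\ell_i$. Choose a minimizing vector from $q_1$ to $q_2$. By criticality, some minimizing vector from $q_1$ to $q$ has nonnegative inner product with it. Applying (3) at $q_1$ and then at $q$ gives
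$$\ell_2^2\le d^2(q_1,q_2)+\lambda\ell_1^2\le\ell_2^2-2\langle u_1,u_2\rangle+2\lambda\ell_1^2.$$
Thus $\cos\angle(u_1,u_2)\le\lambda\ell_1/\ell_2$.

At most $3^n$ unit vectors in $\mathbb R^n$ have pairwise distances at least $1$. Hence a sequence of critical points of $d(q,\cdot)$, whose distances from $q$ decrease by successive factors of at least $2\lambda$, has at most $3^n$ terms.

**Step 2** (Compression). Call $B(p,r)$ *essential* if, for every $q\in B(p,2r)$, the function $d(q,\cdot)$ has a critical value in $[r/2,3r]$.

If this fails at $q$, then $B(q,3r)$ deforms within itself into $B(q,r/2)$. Moreover,
$$B(p,r)\subset B(q,3r)\subset B(p,5r),\qquad B(q,5r/2)\subset B(p,5r).$$
Hence $c(q,r/2)\ge c(p,r)$. Repeat this replacement. The centers remain in a compact set, on which all sufficiently small balls have $c=1$. Therefore, if $c(p,r)>1$, the process ends at an essential ball $B(p',r')$ with
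$$r'\le r,\qquad B(p',5r')\subset B(p,5r),\qquad c(p',r')\ge c(p,r).$$

**Step 3** (Covering). Put $\sigma=r/(10^{n+2}\lambda)$, and choose a maximal $\sigma$-separated set $p_1,\dots,p_N$ in $B(p,r)$. The balls $B(p_i,\sigma/2)$ are disjoint and lie in $B(p,2r)\subset B(p_i,3r)$. Lemma 2 gives
$$N\le N_*:=e^{9n\lambda}(6\cdot10^{n+2}\lambda)^n.$$
For $0\le l\le n+1$ and $I\subset\{1,\dots,N\}$, put
$$U_I^l=\bigcap_{i\in I}B(p_i,10^l\sigma),\qquad X^l=\bigcup_iB(p_i,10^l\sigma).$$
Then $B(p,r)\subset X^0$ and $X^{n+1}\subset B(p,5r)$. If $U_I^l$ is nonempty and $i\in I$, then
$$U_I^l\subset B(p_i,10^l\sigma)\subset B(p_i,5\cdot10^l\sigma)\subset U_I^{l+1}.$$
The map $H_*(U_I^l)\to H_*(U_I^{l+1})$ thus has rank at most $c_*=\max_{i,\,l\le n}c(p_i,10^l\sigma)$.

Fix a degree $k\le n$. The Mayer–Vietoris spectral sequence gives a natural filtration
$$0=F_{-1}\subset F_0\subset\dots\subset F_k=H_k(X^l),$$
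where $F_j/F_{j-1}$ is a subquotient of $\bigoplus_{|I|=j+1}H_{k-j}(U_I^l)$. Each inclusion $X^l\subset X^{l+1}$ has rank at most $N^{n+1}c_*$ on each quotient. After passing to a subspace of at most this codimension, it therefore lowers the filtration by one. After $k+1$ inclusions, the remaining subspace maps to zero. Summing over $k$ gives
$$c(p,r)\le\Theta c_*,\qquad\Theta=(n+1)^2N_*^{n+1}.$$
In particular, some ball $B(p',r')$ satisfies
$$r'\le\frac r{100\lambda},\qquad B(p',5r')\subset B(p,2r),\qquad c(p',r')\ge\frac{c(p,r)}\Theta.$$

**Step 4** (Conclusion). Suppose $c(p,r)>\Theta^{3^n}$. Alternating Steps 2 and 3 produces $3^n+1$ essential balls $B(p_j,r_j)$ with $r_{j+1}\le r_j/(100\lambda)$. The last center $q$ lies in every $B(p_j,2r_j)$. Hence $d(q,\cdot)$ has critical values $\ell_j\in[r_j/2,3r_j]$, and these satisfy $\ell_{j+1}\le\ell_j/(2\lambda)$. This contradicts Step 1.

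Every finite-dimensional subspace of $H_*(\mathcal M)$ comes from some ball, so $\beta(\mathcal M)\le\Theta^{3^n}$. Since $\lambda\ge1$, the number $\log\Theta$ is at most a dimensional multiple of $\lambda$. This proves part 1 and the lower bound in part 2.

Budzinski, Curien and Petri [18] prove that the least diameter of a closed orientable hyperbolic surface of genus $g$ is $(1+o(1))\log g$. Lemma 1(a), (b) then gives $L\le(4+o(1))\log g$. Products with a flat $(n-2)$-torus satisfy the same bound and have $\beta\ge2g$. This proves optimality for all $n\ge2$. ∎

## Appendix E: Proof of Theorem 4

**Step 1** (Homogeneous spaces). Sufficiency follows from Lemma 1(a)–(c). Conversely, repeated splitting gives $\mathcal M=\mathbb R^k\times\mathcal M'$, where $\mathcal M'$ contains no line. The directions of lines in $\mathcal M$ are exactly those of the first factor. Isometries therefore preserve the splitting, and $\mathcal M'$ is homogeneous.

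A noncompact homogeneous manifold contains a line: move the midpoints of increasingly long minimizing segments to a fixed point and take a limit. Hence $\mathcal M'$ is compact.

**Step 2** (Pose metrics). If $\gamma_1=\gamma_2=\gamma_3$, the metric is a product on $\mathbb R^3\times SO(3)$, so $L<\infty$.

Otherwise, label the axes so that $\gamma_1$ is the smallest translational weight and $\gamma_2>\gamma_1$. Put $a=\langle\mathbf R\mathbf e_2,\mathbf e_1\rangle$ and $\mu=1-\gamma_1/\gamma_2>0$. The first coordinate $p_1$ of $\mathbf p$ satisfies
$$\gamma_1\|\operatorname{grad}p_1\|^2=\sum_{i=1}^3\frac{\gamma_1}{\gamma_i}\langle\mathbf R\mathbf e_i,\mathbf e_1\rangle^2\le1-\mu a^2.$$
The gradient of $a$ is orthogonal to that of $p_1$, and its norm is bounded by some $c_0$. With $c=\sqrt\mu/(2c_0)$, both functions $\pm\sqrt{\gamma_1}\,p_1+ca^2$ are therefore 1-Lipschitz.

It follows that the translation axis along $\mathbf e_1$ is a line. It also follows that the poses $\mathbf Y_\pm=(\mathbf I,\pm r\mathbf e_1/\sqrt{\gamma_1})$ satisfy
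$$d\big((\mathbf R,\mathbf 0),\mathbf Y_\pm\big)\ge r+ca^2.$$

Let $f=\frac12(d^2(\cdot,\mathbf Y_+)+d^2(\cdot,\mathbf Y_-))$. The identity is the midpoint of a minimizing segment from $\mathbf Y_-$ to $\mathbf Y_+$. Thus $f$ is smooth near the identity and attains its minimum $r^2$ there. Along rotations by $\theta$ about $\mathbf e_3$, we have $f\ge r^2+2cr\sin^2\theta$. The largest Hessian eigenvalue $\sigma$ of $f$ at the identity therefore satisfies
$$2\lambda\ge\sigma\ge4cr/\gamma_6.$$
Letting $r\to\infty$ proves $L=\infty$.

**Step 3** (Failure of descent). Given $\epsilon>0$, choose $r$ so that $\epsilon\sigma>2$. Let $\mathbf X$ lie at a small distance $s$ from the identity in the corresponding eigendirection, and put $\mathbf X^+=\operatorname{Exp}_{\mathbf X}(-\epsilon\operatorname{grad}f)$. Taylor expansion gives
$$f(\mathbf X^+)-f(\mathbf X)=\tfrac12\sigma s^2\big((1-\epsilon\sigma)^2-1\big)+o(s^2),$$
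which is positive for small $s>0$. Fix such an $s$.

Place the center of a star at $\mathbf X$, with $N$ leaves at each of $\mathbf Y_\pm$. Give every edge weight $1/(2N)$, and complete the rows of $A$ with diagonal weights. Then $\phi=f(\mathbf X)$. The consensus step moves the center to $\mathbf X^+$ and each leaf by $O(1/N)$. The new value of $\phi$ tends to $f(\mathbf X^+)$ as $N\to\infty$, so it exceeds the old value for large $N$. ∎
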